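# A Short Proof that Moves between Restricted Acyclic Partially Directed Graphs Can Be Scored Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted acyclic partially directed graphs (RPDAGs) were proposed by Acid and de Campos as a search space for learning Bayesian networks. Their main theorem says that, for a decomposable and score equivalent function, each of their five search operators changes the score by a difference of two local scores. The original proof matches a DAG represented by the current RPDAG with one represented by its neighbor. In this paper we give a proof that needs no such matching. Each undirected edge receives the weight familiar from the learning of trees, and this extends the score to all partially directed graphs. The extended score does not change when an edge is directed towards a node without parents, and all five formulas follow from that observation. Score equivalence is used only for DAGs with a single arc.

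## 1. Introduction

A *Bayesian network* (Pearl, 1988) describes a probability distribution by means of a *directed acyclic graph* (DAG). One common way to learn the graph from data is to fix a *scoring function* and improve a candidate structure by small changes. This is practical because the usual scores are sums with one term per node, so that inserting or removing an arc affects a single term.

Different DAGs may express the same independences (Verma & Pearl, 1990), and several algorithms therefore move between partially directed graphs, each standing for a set of equivalent DAGs. Chickering (2002) works with completed partially directed graphs, which represent whole equivalence classes. Acid and de Campos (2003) work with *restricted acyclic partially directed graphs* (RPDAGs), which may represent smaller sets but are easier to manipulate. In both spaces a move can direct or undirect edges far from the place where it is applied, so it is no longer evident that the score changes locally. For RPDAGs, this is the content of Proposition 6 of Acid and de Campos (2003), on which their algorithm rests.

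In this paper we prove that proposition by writing down the score of an RPDAG and reading off the effect of each operator. The starting point comes from the learning of trees and forests, where the score is a constant plus a sum of edge weights that do not depend on direction (Chow & Liu, 1968; Heckerman, Geiger & Chickering, 1995). We attach these weights to the undirected edges of an arbitrary partially directed graph. The proof uses no earlier result.

Section 2 introduces the scoring functions and the weights. Sections 3 and 4 recall RPDAGs and their operators. Section 5 gives the proof and compares it with earlier work, and Section 6 concludes.

## 2. DAGs and Scoring Functions

All graphs have the same finite set of nodes $\mathcal{U}$. Two distinct nodes are joined by at most one edge, which is either an *arc* $u \to v$ or a *link* $u - v$. The *parents* of $v$ in a graph $G$ form the set $Pa_G(v) = \{u \mid u \to v \in G\}$. The *skeleton* of $G$ is obtained by forgetting all directions. A *head-to-head (h-h) pattern* is a pair of arcs $t \to v \leftarrow u$ with $t \neq u$, whether or not $t$ and $u$ are adjacent.

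Fix a database $D$. A scoring function $g$ assigns a real number $g(H:D)$ to every DAG $H$. It is *decomposable* if there are *local scores* $g_D(v,P)$ such that

$$g(H:D) = \sum_{v \in \mathcal{U}} g_D(v, Pa_H(v)). \tag{1}$$

It is *score equivalent* if DAGs that express the same conditional independences receive the same score.

For a decomposable $g$ and distinct nodes $u, v$, define the *weight*

$$w(u,v) = g_D(v,\{u\}) - g_D(v,\emptyset). \tag{2}$$

This is the score of the DAG whose only arc is $u \to v$, minus the score of the empty DAG. Reversing that single arc does not change the independences expressed. Hence, if $g$ is score equivalent,

$$w(u,v) = w(v,u) \quad \text{for all } u \neq v. \tag{3}$$

We shall make no other use of score equivalence.

## 3. Restricted PDAGs and Their Extensions

The first two definitions are those of Acid and de Campos (2003).

**Definition 1 (RPDAG)** *A graph $G$ is an RPDAG when:*

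1. *no endpoint of a link has a parent;*
2. *the arcs form no directed cycle;*
3. *the links form a forest;*
4. *for every arc $u \to v$, either $u$ has a parent or $v$ has a second parent.*

**Definition 2 (extension)** *An extension of $G$ is a DAG obtained by directing all the links of $G$ without creating any new h-h pattern.*

The score $g(G:D)$ of an RPDAG is defined as the score of any of its extensions. Propositions 1 and 2 below confirm that this makes sense. Our argument is built on one elementary step.

**Definition 3 (simple orientation)** *A simple orientation replaces a link $u - v$ by the arc $u \to v$ at a moment when $v$ has no parents.*

The inverse step turns an arc $u \to v$ into a link when $u$ is the only parent of $v$. We shall use the following example twice:

> $(\ast)$ Let $T$ be a tree of links with root $r$, in which no node other than $r$ has a parent. Directing the links of $T$ away from $r$ is a sequence of simple orientations.

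Indeed, $r$ receives none of the new arcs, and every other node of $T$ receives exactly one.

**Proposition 1** *Every RPDAG $G$ has an extension.*

**Proof:**
Choose a root in each tree of links, and direct the links away from it. By condition 1 and $(\ast)$, every step is a simple orientation, so no h-h pattern is created. By condition 1 again, no arc of $G$ can immediately precede a new arc on a directed cycle. Such a cycle would therefore consist only of arcs of $G$ or only of new arcs, contrary to conditions 2 and 3. $\square$

## 4. The Search Operators

Each operator of Acid and de Campos (2003, Table 2) consists of an *edit* of the current RPDAG $G$, which may be followed by *post-processing*. They are listed in Table 1.

| Operator | Situation in $G$ | Edit | Post-processing |
|---|---|---|---|
| $A\_link(x,y)$ | $x,y$ not adjacent, neither has a parent | insert $x - y$ | none |
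| $A\_arc(x,y)$ | $x,y$ not adjacent, at least one has a parent | insert $x \to y$ | $Complete(y)$ |
| $A\_hh(x,y,z)$ | $x,y$ not adjacent, $z - y \in G$ | direct $z - y$ as $z \to y$, then insert $x \to y$ | $Complete(y)$ |
| $D\_link(x,y)$ | $x - y \in G$ | remove $x - y$ | none |
| $D\_arc(x,y)$ | $x \to y \in G$ | remove $x \to y$ | $Undo(y)$ |

Table 1: The five operators

The two procedures serve to restore conditions 1 and 4, respectively, and do nothing if there is nothing to restore:

- $Complete(y)$ takes the tree of links that contains $y$ after the edit, and directs it away from $y$.

- $Undo(y)$ works downwards from $y$, repeatedly turning into a link an arc $u \to v$ such that $u$ is the only parent of $v$ and has no parent itself.

The three insertions are also subject to tests that reject cycles. Their form will not matter, because the theorem, here as in its original statement, concerns moves whose result is an RPDAG.

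## 5. The Evaluation of Neighboring Structures

Throughout this section, $g$ is decomposable and satisfies (3). For *any* graph $K$, whether or not it is an RPDAG, put

$$F(K) = \sum_{v \in \mathcal{U}} g_D(v, Pa_K(v)) \;+ \sum_{\text{links } u - v \text{ of } K} w(u,v). \tag{4}$$

Each link is counted once, and by (3) the order of its endpoints is irrelevant.

**Proposition 2**

*(a) A simple orientation does not change $F$.*

*(b) If $H$ is an extension of $G$, then $g(H:D) = F(G)$. In particular, $g(G:D) = F(G)$ for every RPDAG $G$.*

**Proof:**
(a) When $u - v$ becomes $u \to v$, the second sum in (4) loses $w(u,v)$. The first gains $g_D(v,\{u\}) - g_D(v,\emptyset)$, which is the same number.

(b) Direct the links of $G$ one at a time, as they are directed in $H$. Each step is a simple orientation, since otherwise it would create an h-h pattern of $H$ that is not in $G$. So $F(G) = F(H)$, and $F(H) = g(H:D)$ because $H$ has no links. $\square$

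An example shows how this is used. Let $G$ consist of the path $z - y - t$ and an isolated node $x$. Grouping the terms of (4), we have

$$g(G:D) = g_D(x,\emptyset) + g_D(z,\emptyset) + \underbrace{g_D(y,\emptyset) + w(z,y)}_{g_D(y,\{z\})} + \underbrace{g_D(t,\emptyset) + w(y,t)}_{g_D(t,\{y\})}.$$

The operator $A\_hh(x,y,z)$ produces the arcs $z \to y$, $x \to y$ and $y \to t$. Directing the two links merely performs the groupings marked by the braces. Only the new arc $x \to y$ changes the sum, by replacing $g_D(y,\{z\})$ with $g_D(y,\{x,z\})$. The general case is no different.

**Proposition 3 (Acid & de Campos, 2003, Proposition 6)** *Suppose that $g$ is decomposable and score equivalent or, more generally, that it is decomposable and satisfies (3). If an operator of Table 1 transforms the RPDAG $G$ into the RPDAG $G'$, then $g(G':D) - g(G:D)$ equals*

*(a) $g_D(y,\{x\}) - g_D(y,\emptyset)$ for $A\_link(x,y)$;*

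*(b) $g_D(y,Pa_G(y) \cup \{x\}) - g_D(y,Pa_G(y))$ for $A\_arc(x,y)$;*

*(c) $g_D(y,\{x,z\}) - g_D(y,\{z\})$ for $A\_hh(x,y,z)$;*

*(d) $g_D(y,\emptyset) - g_D(y,\{x\})$ for $D\_link(x,y)$;*

*(e) $g_D(y,Pa_G(y) \setminus \{x\}) - g_D(y,Pa_G(y))$ for $D\_arc(x,y)$.*

**Proof:**
By Proposition 2(b), it is enough to follow the value of $F$.

The post-processing leaves $F$ unchanged, by Proposition 2(a). Indeed, each step of $Undo(y)$ is the inverse of a simple orientation. Each step of $Complete(y)$ is a simple orientation by $(\ast)$, because endpoints of links have no parents in $G$ and the edit gives parents only to $y$.

It remains to look at the edit in (4). Inserting or removing the link $x - y$ adds or subtracts $w(x,y)$, which gives (a) and (d). Inserting or removing the arc $x \to y$ changes only the local score of $y$, which gives (b) and (e). In (c), $y$ has no parents in $G$ by condition 1, so directing $z - y$ as $z \to y$ is a simple orientation. The insertion of $x \to y$ then replaces $g_D(y,\{z\})$ with $g_D(y,\{x,z\})$. $\square$

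Hypothesis (3) cannot be weakened. The RPDAG whose only edge is $u - v$ has two extensions, and their scores agree exactly when $w(u,v) = w(v,u)$. Together with Proposition 2, this shows that a decomposable function gives every RPDAG a well-defined score if and only if it satisfies (3).

### 5.1 Comparison with Earlier Approaches

The proof of Acid and de Campos (2003) has four stages:

1. Extensions exist, and the graphical criterion of Verma and Pearl (1990) shows that they are equivalent (their Proposition 1).
2. Extensions are characterized through their parent sets (their Proposition 5).
3. Extensions of $G$ and $G'$ differing in one arc are constructed. The defining conditions are verified once for insertions and once for deletions.
4. The parents of $y$ in these two DAGs are determined for each of the five operators.

We retain only the existence of an extension. Our Proposition 1 uses their construction, and is needed only for the score of an RPDAG to be defined. Everything else is replaced by the cancellation in Proposition 2(a), which accounts for the choice of extension, for both post-processing procedures and for the creation of an h-h pattern. Since $F$ is defined on all graphs, we never have to check that an intermediate graph is acyclic or has an extension.

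The weights (2) and their symmetry are well known. For the likelihood they are proportional to the mutual informations used by Chow and Liu (1968). Heckerman et al. (1995) use them to find the best network in which each node has at most one parent, and Hemmecke, Lindner and Studený (2010) treat forests for any decomposable and score equivalent function. Equation (3) is the case $Z = \emptyset$ of the identities

$$g_D(v, Z \cup \{u\}) - g_D(v,Z) = g_D(u, Z \cup \{v\}) - g_D(u,Z), \qquad Z \subseteq \mathcal{U} \setminus \{u,v\},$$

which together characterize score equivalence (Cussens, Haws & Studený, 2017). The weaker condition does occur in practice: de Campos (2006) showed that his MIT score, although not score equivalent, is constant on the extensions of each RPDAG.

The idea of evaluating a partially directed graph without choosing a DAG is not new either. Every decomposable and score equivalent function is an affine function of a vector called the *standard imset* (Studený, 2005, Chapter 8), and Studený and Vomlel (2009) compute this vector directly from any chain graph that describes a Bayesian network structure. For score equivalent functions, Proposition 2(b) can be regarded as an elementary instance of that theory. What we add is the use of (4) as an invariant on arbitrary graphs, which yields Proposition 3 without that theory. We have not found this derivation in the literature.

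## 6. Concluding Remarks

The score of an RPDAG is the sum of the local scores of its nodes and the weights of its links. Each search operator inserts or removes one edge, and everything else it does consists of simple orientations or their inverses, which only transfer a weight between the two sums. This is why an arbitrarily long cascade of changes can be evaluated with two local scores.

The argument relies on the fact that, in an extension of an RPDAG, a former link is always the only arc entering its head. This fails for completed partially directed graphs, whose links may form triangles, so we make no claim about the operators of Chickering (2002). Within the space of RPDAGs, formula (4) can be used to evaluate any further operator, including the arc reversal and the removal of h-h patterns that Acid and de Campos suggest as future work.
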